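# On the Removal of False Likelihood Maxima from Smooth Compact Models by Two Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive maximum likelihood estimation is asymptotically efficient if the Kullback–Leibler information satisfies a global condition, or if a consistent auxiliary estimate keeps the recursion away from false minima. This paper shows that the false minima can instead be removed by enlarging the model. Consider a smooth, identifiable, nonatomic model with $m$ parameters, nonsingular Fisher information and a compact parameter set, subject to domination conditions. It is contained in a model with $m+2$ parameters in which, for every true value, the Kullback–Leibler information tends to infinity, has one local minimum, and otherwise has only strict saddle points. The new parameters cost no efficiency. Sakrison's unmodified recursion in the larger model is efficient from every starting point if the original Kullback–Leibler information has countably many stationary points. With $2m+3$ new parameters this proviso is unnecessary. For $m=1$ one new parameter is not always enough, and for no $m$ does a fixed number of new parameters always remove the saddle points too.

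*Key words and phrases.* Recursive estimation, stochastic approximation, multimodal likelihood, nuisance parameters, strict saddle points, Fisher bound.

## 1. Introduction

We shall study parametric families of the following kind.

**1.1. Assumption.** $\langle X,\mathbf X,\nu\rangle$ is a nonatomic probability space, $O\subset R^m$ is open, and $\Theta\subset O$ is compact and nonempty. For $\delta\in O$, $f_\delta$ is a positive probability density with respect to $\nu$.

(i) For every $y$, $\log f_\delta(y)$ is infinitely differentiable in $\delta$. On each compact subset of $O$ the densities are bounded by a constant, and $\log f_\delta$ and each of its partial derivatives is dominated by a function having all moments under $\nu$.

(ii) The Fisher information $I(\delta)$ is nonsingular, and distinct $\delta$ give distinct distributions.

The observations $Y_1,Y_2,\dots$ are independent with density $f_\theta$ for an unknown $\theta\in\Theta$.

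**1.2. Remarks.** Part (i) holds, for example, for Cauchy location and scale families and for finite normal mixtures, with $\nu$ a Cauchy or a sufficiently wide normal distribution. Atoms can be removed by pairing each observation with an independent uniform variable.

For a density $f$ put
$$K(\theta,f)=E_\theta\log(f_\theta/f).$$
Sakrison (1965) minimized $\delta\mapsto K(\theta,f_\delta)$ by stochastic approximation. The efficiency theorem of Nevel'son and Has'minskij (1972) for this method needs a global condition which excludes all stationary points other than $\theta$. Fabian (1978) asked whether global conditions are needed at all, and showed that they are not if a consistent estimate is supplied from outside. The difficulty is real, since false minima occur already for normal mixtures (Jin et al., 2016).

We ask whether the model itself can be enlarged so that its likelihood leads to $\theta$ without help. One family of probability densities must then serve all values of $\theta$ simultaneously, and it must lose no information about $\theta$.

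**1.3. Notation, conventions.** The Euclidean norm is $|\cdot|$, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the $L_1(\nu)$, $L_2(\nu)$ and supremum norms. A prime denotes transposition. The positive constants $c,C$ may change from line to line. A family of functions $u_z$ on $X$ is *smooth* if it is infinitely differentiable in $z$, and if $u_z$ and each derivative is dominated, locally in $z$, by a function having all moments under $\nu$.

A *trap* of a function is a stationary point with a positive semidefinite Hessian. Every local minimum is a trap, and the notion does not depend on coordinates. Every other stationary point has a direction of strictly negative curvature and is called a *strict saddle point*.

Write $z=(\delta,t)\in R^m\times R^d$, $N=m+d$ and $z_\theta=(\theta,0)$. A function $F(\theta,z)$, jointly continuous together with its $z$-derivatives, is *benign* if, for every $\theta\in\Theta$, the point $z_\theta$ is the one and only trap of $F(\theta,\cdot)$ and the Hessian there is nonsingular.

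An *extension with $d$ nuisance parameters* is a family of positive densities $p_z$ on $X$, $z\in R^N$, such that $p_z$ and $\log p_z$ are smooth, the Fisher information $J(z)$ is everywhere nonsingular, and $p_{z_\theta}=f_\theta$ for $\theta\in\Theta$. We write $K_\theta(z)=K(\theta,p_z)$.

**1.4. Condition.** The family $p_z$ is an extension with the following properties.

(i) $K_\theta(z)$ is benign.

(ii) At each $z_\theta$ the score for $\delta$ is that of the original model and is uncorrelated with the score for $t$.

(iii) For $z$ outside a compact set, $p_z=\exp(az'\xi-a^2|z|^2/2)$, where $a>0$ and $\xi:X\to R^N$ is standard normal under $\nu$. In particular, $K_\theta$ grows quadratically.

(iv) For every $\theta\in\Theta$, $K_\theta$ has at most countably many stationary points outside $\Theta\times\{0\}$.

**1.5. Remark.** Our main result, Theorem 4.3, is that *every model satisfying Assumption 1.1 has an extension with two nuisance parameters which satisfies Condition 1.4.* The number two depends neither on $m$ nor on the number or degeneracy of the false minima.

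The likelihood of this extension has, almost surely for large samples, exactly one local maximum, and that maximum gives an efficient estimate (Theorem 5.1). Sakrison's recursion is efficient from every starting point if the original function $\delta\mapsto K(\theta,f_\delta)$ has countably many stationary points in $\Theta$. With $2m+3$ nuisance parameters it is efficient for every $\theta$ (Theorem 5.2).

Theorem 6.1 gives two limits. For $m=1$, one nuisance parameter may not suffice. Also, the saddle points cannot always be removed by a number of parameters depending only on $m$.

**1.6. Remark.** Additional parameters are known to help in special problems. The Cauchy location likelihood may have several maxima (Reeds, 1985), while the location and scale likelihood is unimodal (Copas, 1975). Balanov and Bendory (2026) showed that free weights remove the false population maxima of univariate normal mixtures with known common variance. Yan and Zhao (2026) have a result of this type in distance geometry. LeBlanc, Thelen and Hero (2019) enlarge a model in order to detect false maxima.

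The closest general results are those of Liang et al. (2018), Kawaguchi and Kaelbling (2019) and Sohl-Dickstein and Kawaguchi (2019). The last of these adds two variables to any loss whose minimum is zero. As its authors explain, this device moves the false minima to infinity. It also does not produce a likelihood. Condition 1.4(iii) excludes minima at infinity.

Other work leaves the model alone and changes the algorithm, by annealing (Gelfand and Mitter, 1991) or by particle systems (Gerber and Heine, 2021; Gerber and Douc, 2022).

Section 2 contains preliminary lemmas. Section 3 constructs a benign penalized likelihood, and Section 4 converts it into a family of densities. Section 5 treats estimation and Section 6 the limits.

## 2. Some lemmas

**2.1. Lemma.** *Let $D$ be a compact neighborhood of $\Theta\times\{0\}$ on which $F$ is benign. Let $F_j\to F$, with two $z$-derivatives, uniformly on $\Theta\times D$, and let $z_\theta$ be stationary for every $F_j(\theta,\cdot)$. Then $F_j$ is benign on $D$ for large $j$. Moreover, the set*
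$$\mathscr S(F)=\{(\theta,z)\in\Theta\times D:\ z\ne z_\theta,\ \nabla_zF(\theta,z)=0\}$$
*is compact, and each of its neighborhoods contains $\mathscr S(F_j)$ for large $j$.*

*Proof.* For large $j$ the Hessians of $F$ and $F_j$ are positive definite on a ball of fixed radius about $z_\theta$. That ball therefore contains no other stationary point. Outside it, limits of stationary points are stationary and limits of traps are traps. ∎

**2.2. Notation.** A *loss* is a function $\ell$ on $X$ which is bounded below and has all moments under $\nu$. Families of losses are understood to be locally uniformly bounded below. The *excess* of $\ell$ is
$$s(\ell)=-\log\int e^{-\ell}\,d\nu,$$
and the *density* of $\ell$ is $e^{s(\ell)-\ell}$. Densities of this form are called *admissible*. The *risk* of $\ell$ is
$$R_\theta\ell=E_\theta(\ell+\log f_\theta)=K(\theta,e^{s(\ell)-\ell})+s(\ell).$$
Thus the excess is a penalty which does not depend on $\theta$.

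The functional $s$ is concave and monotone, and $s(\ell+a)=s(\ell)+a$ for constants $a$. If $\gamma$ has mean zero under the density of $\ell$, Hoeffding's lemma gives
$$s(\ell+\gamma)\ge s(\ell)-\tfrac12\|\gamma\|_\infty^2.\tag{1}$$
Assumption 1.1 is in force throughout Sections 2 to 5.

**2.3. Lemma.** *Let $\varepsilon>0$.*

(i) *There is a finite set $\mathscr N$ of admissible densities such that each admissible $f$ has an $\tilde f\in\mathscr N$ with $K(\theta,\tilde f)\le K(\theta,f)+\varepsilon$ for all $\theta\in\Theta$.*

(ii) *There is $\rho>0$ such that, if $f$ is admissible, $\delta\in\Theta$ and $\|f-f_\delta\|_1<\rho$, then $K(\theta,f_\delta)\le K(\theta,f)+\varepsilon$ for all $\theta\in\Theta$.*

*Proof.* Every density satisfies $\|\log^+f\|_2\le1$, since $(\log^+x)^2\le x$.

For (i), put $f^*=(1-a)f+a$, where $-\log(1-a)=\varepsilon/2$. Then $K(\theta,f^*)\le K(\theta,f)+\varepsilon/2$, and $\|\log f^*\|_2$ is bounded independently of $f$. The map $\theta\mapsto f_\theta$ is continuous in $L_2(\nu)$. Hence the functions $K(\cdot,f^*)$ are uniformly bounded and equicontinuous. Choose a finite $\varepsilon/2$-net among them.

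For (ii), split the integral according as $f_\delta\ge a$ or $f_\delta<a$:
$$K(\theta,f_\delta)-K(\theta,f)\le C\int\log^+(f/f_\delta)\,d\nu\le C\rho/a+C\,\nu\{f_\delta<a\}^{1/2}(1+\|\log f_\delta\|_2).$$
By Chebyshev's inequality the last term tends to zero with $a$, uniformly in $\delta\in\Theta$. Choose $a$ and then $\rho$. ∎

**2.4. Lemma.** (i) *If $P\subset O\times O$ is compact and misses the diagonal, there are $c>0$ and $T:X\to R^{2m+1}$ with $|T|\le1$ and $|E_\theta T-E_\delta T|\ge c$ for $(\theta,\delta)\in P$.*

(ii) *For every $\rho>0$ there is $c>0$ with the following property. If $f$ is a density with $\|f-f_\theta\|_1\ge\rho$ for all $\theta\in\Theta$, then some $T:X\to R^{2m+1}$ with $|T|\le1$ satisfies $|E_\theta T-\int Tf\,d\nu|\ge c$ for all $\theta\in\Theta$.*

*Proof.* We use Whitney's device of a generic projection. In both cases we have a Lipschitz map $x\mapsto D_x$ into $L_1(\nu)$, namely $f_\theta-f_\delta$ or $f_\theta-f$. It is defined on a compact set in a space of dimension at most $2m$, and $\|D_x\|_1\ge\rho$ for some $\rho>0$. All constants below depend only on that set, on $\rho$ and on the Lipschitz constant.

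Choose $x_1,\dots,x_n$ so that each $D_x$ is within $\rho/2$ of some $D_{x_j}$. Let $W=(\operatorname{sign}D_{x_j})_{j\le n}$ and $V(x)=\int WD_x\,d\nu$. Then $V$ is Lipschitz and always has a coordinate of size at least $\rho/2$.

Let $B$ be a $(2m+1)\times n$ matrix with independent entries uniform on $[-1,1]$. For each $x$, the probability that $|BV(x)|\le\eta$ is at most $C\eta^{2m+1}$. Using an $\eta$-net with at most $C\eta^{-2m}$ points, we see that $\min_x|BV(x)|\le\eta$ has probability at most $C\eta$. Fix $\eta$ so that this is less than one, choose $B$ outside the event, and put $T=BW/(n\sqrt{2m+1})$. ∎

## 3. A benign family of losses

**3.1. Condition.** $\ell(z)$, $z=(\delta,t)\in R^N$, is a smooth family of losses with the following properties.

(i) $R_\theta\ell(z)$ is benign, and $\ell(\delta,0)=-\log f_\delta$ for $\delta$ near $\Theta$.

(ii) The excess $s(z)=s(\ell(z))$ is nonnegative, and its zeros form a compact subset of $O\times\{0\}$. Near each zero the density of $\ell(\delta,0)$ is $f_\delta$, and $s(z)$ is the square of a smooth function of $\delta$ plus $t'B(z)t$, with $B$ smooth and positive definite.

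(iii) Outside a compact set, $z'\nabla R_\theta\ell(z)>0$ for all $\theta\in\Theta$.

**3.2. Remark.** We shall construct such a family with $d=2$. The plane $t=0$ will carry the original model and a finite list of other densities. A rapidly oscillating tilt will make every false stationary point near this plane unstable. (The use of rapid oscillation to change derivatives recalls Nash, 1954.)

Descent then leads outward to $|t|=1$, where it is collected in small cubes whose positions do not depend on $\theta$. From each cube, a channel at $|t|=2$ leads back to a point of the plane which is better *for all $\theta$ at once*. The constants must be chosen in the order given.

**3.3. The family on the plane $t=0$.** Choose an open $U_0\supset\Theta$ with compact closure in $O$. Choose $\eta>0$ so that the closed $\eta$-neighborhood $\Theta^\eta$ lies in $U_0$ and
$$|\nabla_\delta K(\theta,f_\delta)|\ge c|\delta-\theta|\qquad\text{for }\theta\in\Theta,\ |\delta-\theta|\le\eta.\tag{1}$$

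Say that $\sigma>0$ and $T:X\to R^{2m+1}$ *fit* a set of pairs $(\theta,f)$ if, for all those pairs,
$$\|T\|_\infty^2\le\frac{\sigma}{8(1+2m)^2},\qquad \Big|E_\theta T-\int Tf\,d\nu\Big|\ge8m\sigma .$$
If $T$ is as in Lemma 2.4, a multiple of $T$ fits whenever $\sigma$ is below a bound depending only on $m$ and the constant $c$ of that lemma.

Choose $\sigma_0,T_0$ to fit the pairs $(\theta,f_\delta)$ with $\theta\in\Theta$, $\delta\in\bar U_0$ and $|\delta-\theta|\ge\eta$. Put $S=\sigma_0/2$, and take $\rho$ from Lemma 2.3(ii) with $\varepsilon=S/2$. Call $f$ *remote* if $\|f-f_\theta\|_1\ge\rho$ for all $\theta\in\Theta$. By Lemma 2.4(ii), there is a single $\sigma_1\in(0,S]$ such that every remote $f$ has a $T$ for which $\sigma_1,T$ fit $\Theta\times\{f\}$.

Put $\kappa=\sigma_1/20$, and take $\mathscr N$ from Lemma 2.3(i) with $\varepsilon=5\kappa$. Let $f^{(1)},\dots,f^{(l)}$ be the remote members of $\mathscr N$, and let $T_1,\dots,T_l$ be their statistics.

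Choose open balls $U_1,\dots,U_l$ in $R^m$ with centers $c_1,\dots,c_l$, and smooth functions $\chi_0,\dots,\chi_l$ with values in $[0,1]$ and disjoint compact supports. We require that $\chi_k=1$ near $\bar U_k$ and that $\chi_0$ be supported in $O$. Put $U=\bigcup_{k\ge0}U_k$ and fix $\theta_0\in\Theta$. Let $\beta$ be smooth, vanish on $\Theta^\eta$ and at the $c_k$, and equal $|\delta-\theta_0|$ outside a compact subset of $U$. Define
$$\ell_\delta=-\chi_0(\delta)\log f_\delta+\sum_{k=1}^l\chi_k(\delta)\big[-\log f^{(k)}+S-\sigma_1/2\big]+A\beta(\delta)^2,$$
$$\sigma(\delta)=\sigma_1+\chi_0(\delta)(\sigma_0-\sigma_1),\qquad G(\theta,\delta)=R_\theta\ell_\delta .$$
Take $A$ so large that, outside $U$, $s(\ell_\delta)\ge S$ and no $G(\theta,\cdot)$ has a stationary point.

Let $\bar T_\delta$ be $\sum_{k\ge0}\chi_k(\delta)T_k$ minus its mean under the density of $\ell_\delta$, and put $v(\theta,\delta)=E_\theta\bar T_\delta$. The density of $\ell_\delta$ is $f_\delta$ on $U_0$ and $f^{(k)}$ on $U_k$. Therefore
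$$|v(\theta,\delta)|\ge8m\sigma(\delta)\qquad\text{if }\nabla_\delta G(\theta,\delta)=0\text{ and }\delta\ne\theta,\tag{2}$$
$$s(\ell_\delta)+\sigma(\delta)/2\ge S\qquad\text{for all }\delta.\tag{3}$$

Finally, there are points $d_1,\dots,d_n$ in $R^m$ with the following property. For every loss $\ell$ with $s(\ell)\ge S$, some $k$ satisfies
$$R_\theta\ell\ge G(\theta,d_k)+5\kappa\qquad\text{for all }\theta\in\Theta.\tag{4}$$
Indeed, $R_\theta\ell\ge K(\theta,\tilde f)+S-5\kappa$ for some $\tilde f\in\mathscr N$ and all $\theta$. If $\tilde f=f^{(k)}$, the right side equals $G(\theta,c_k)+5\kappa$. Otherwise fix $\delta\in\Theta$ with $\|\tilde f-f_\delta\|_1<\rho$. The right side is then at least $G(\theta,\delta)+S/2-5\kappa\ge G(\theta,\delta)+5\kappa$. Thus one point for each member of $\mathscr N$ suffices.

**3.4. The family near the plane.** Identify $R^2$ with $\mathbb C$ and $R^{2m+1}$ with $R\times\mathbb C^m$. A dot denotes the real inner product in $R^2$. For $h>0$ and $v=(v_0,v_1,\dots,v_m)$ put
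$$M(\delta)v=v_0+\sum_{j=1}^m v_j\,(e^{i\delta_j/h}-1),\qquad g_\delta=M(\delta)\bar T_\delta .$$
Since $|M(\delta)v|\le(1+2m)|v|$, we have, for every $h$,
$$\|g_\delta\|_\infty^2\le\sigma(\delta)/2.\tag{1}$$

Fix a smooth function $\psi_1$ on $[0,\infty)$ which equals $r^2$ near zero and whose derivative is concave, nondecreasing and equal to $1$ on $[1,\infty)$. Put $\tau=h^{3/2}$ and $\psi(r)=\tau\psi_1(r/\tau)$. Then $r-\tau\le\psi(r)\le r$, and $\psi(r)\ge r^2/(8\tau)$ for $r\le2\tau$. The gradient of $\psi(|t|)$ has norm between $\min(|t|/\tau,1)$ and $1$, and its Hessian has eigenvalues in $[0,2/\tau]$. Define
$$\ell^0(\delta,t)=\ell_\delta+t\cdot g_\delta+\sigma(\delta)\psi(|t|).$$

**3.5. Lemma.** *For all small $h$, $R_\theta\ell^0$ is benign on $\{|t|\le\tau\}$.*

*Proof.* The risk is $F=G+t\cdot Mv+\sigma\psi(|t|)$. Since $v(\theta,\theta)=0$, the point $z_\theta$ is stationary. Its Hessian has diagonal blocks $I(\theta)$ and $2\sigma_0/\tau$ times the identity, and the mixed block is bounded uniformly in $h$. It is therefore positive definite for small $h$.

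Suppose there are traps $(\delta,t)\ne z_\theta$ with $|t|\le\tau$ along a sequence $h\to0$. They are bounded, because $\nabla_\delta F=2A(\delta-\theta_0)$ for large $|\delta|$. We may assume $(\theta,\delta)\to(\theta^*,\delta^*)$. Since $\nabla_\delta(F-G)=O(\tau/h)\to0$, the point $\delta^*$ is stationary for $G(\theta^*,\cdot)$.

First let $\delta^*\ne\theta^*$. Fix $j\ge1$, and let $e\in R^2$ be the unit vector in the direction of $iv_je^{i\delta_j/h}$ (any unit vector if $v_j=0$). Writing $\partial_e$ for the $t$-derivative in this direction, we have
$$\partial_{\delta_j}^2F\le h^{-1/2}|v_j|+O(1),\qquad 0\le\partial_e^2F\le2\sigma h^{-3/2},\qquad\partial_{\delta_j}\partial_eF=h^{-1}|v_j|+O(1).$$
The corresponding $2\times2$ determinant is nonnegative. Multiplying it by $h^2$ gives $|v_j|\le2\sigma$ in the limit. Also $\nabla_tF=0$ gives $|Mv|\le\sigma$, so $|v_0|\le(1+4m)\sigma$ in the limit. Hence $|v(\theta^*,\delta^*)|\le(1+6m)\sigma(\delta^*)$, contrary to (3.3.2).

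Now let $\delta^*=\theta^*$. Eventually $\sigma=\sigma_0$ near $\delta$, and $|v|\le C|\delta-\theta|$. The equation $\nabla_tF=0$ gives $|t|\le C\tau|\delta-\theta|$. The equation $\nabla_\delta F=0$ and (3.3.1) then give
$$c|\delta-\theta|\le C|t|/h\le Ch^{1/2}|\delta-\theta|.$$
For small $h$ this forces $\delta=\theta$ and $t=0$, again a contradiction. ∎

**3.6. Three layers.** Fix $h$ so small that Lemma 3.5 applies, that $8\tau\sigma_0<\kappa$, and that there are distinct points $\bar d_1,\dots,\bar d_n$ of the lattice $2\pi h\mathbb Z^m$ with
$$|G(\theta,\bar d_k)-G(\theta,d_k)|\le\kappa\qquad\text{for all }\theta\in\Theta.$$
In particular, $\tau<1/8$.

Write $t=re^{i\varphi}$, and let $x=(\delta,\varphi)$ range over the cylinder $\mathscr C=R^m\times(R/2\pi\mathbb Z)$. Put $\gamma(x)=e^{i\varphi}\cdot g_\delta$. At lattice points $g_\delta$ is real. Hence $\gamma(x_k)$ is the zero function at $x_k=(\bar d_k,\pi/2)$, and these points lie in the open set
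$$V=\{x:\|\gamma(x)\|_\infty<\kappa/2\}.$$
Choose a smooth $u$ on $\mathscr C$ with $\kappa\le u\le3\sigma/4$, with $u(x_k)=\kappa$, and with $u=3\sigma/4$ outside a compact set $V_0\subset V$. The first two layers are
$$\Lambda_0(x)=\ell_\delta+2\tau\gamma(x)+\sigma(\delta)\psi(2\tau),\qquad\Lambda_1(x)=\ell_\delta+\gamma(x)+u(x)+w(x),$$
where $w$ is defined as follows.

Take $L>|\theta_0|$ so that $\ell_\delta+\gamma+u$ is $A|\delta-\theta_0|^2$ plus a constant for $|\delta|\ge L$. Let $\chi$ be smooth, compactly supported and equal to $1$ for $|\delta|\le L$. For a large integer $\lambda$ put
$$w(x)=\lambda^{-3/2}\chi(\delta)\Big(\cos\lambda\varphi+\sum_{j=1}^m\cos\lambda\delta_j\Big).$$
Then $|w|<\kappa/4$. Since $\nabla w=O(\lambda^{-1/2})$, the function $R_\theta\Lambda_1$ has no stationary point with $|\delta|\ge L$.

For $|\delta|<L$, the second derivative of $R_\theta\Lambda_1$ in any one coordinate is $-\lambda^{1/2}$ times the corresponding cosine, plus $O(1)$. At a trap, all $m+1$ cosines are therefore at most $\frac12$. These inequalities define disjoint closed cubes of diameter $O(1/\lambda)$.

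Let $\mathscr Q$ be the finite set of those cubes which contain a point $x\notin V$ with $|\delta|\le L$. For large $\lambda$ they miss $V_0$, and so contain no $x_k$. At such a point $x$, relations (2.2.1), (3.4.1) and (3.3.3) give $s(\ell_\delta+\gamma+u)\ge S$. We apply (3.3.4) and the uniform continuity of $R_\theta(\ell_\delta+\gamma+u)$ on compact sets. For $\lambda$ large, now fixed, each $Q\in\mathscr Q$ has an index $k(Q)$ with
$$R_\theta\Lambda_1>G(\theta,\bar d_{k(Q)})+3\kappa\qquad\text{on }Q,\text{ for all }\theta.\tag{1}$$
On the other hand,
$$R_\theta\Lambda_1(x_k)<G(\theta,\bar d_k)+2\kappa\qquad\text{for all }k\text{ and }\theta.\tag{2}$$

For the third layer, take a smooth partition of unity $\pi_1,\dots,\pi_n$ on the circle with $\pi_k=1$ near $2\pi k/n$, and put
$$\Lambda^*(\delta,\varphi)=A|\delta-\theta_0|^2+A_1(1-\cos n\varphi)+\sum_k\pi_k(\varphi)\ell_{\bar d_k}+2\kappa .$$
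For large $A_1$ the only traps of $R_\theta\Lambda^*$ are the points $x_k^*=(\theta_0,2\pi k/n)$. The value at $x_k^*$ is $G(\theta,\bar d_k)+2\kappa$. Let $W_k$ be an open neighborhood of $x_k^*$ on which $R_\theta\Lambda^*<G(\theta,\bar d_k)+3\kappa$ for all $\theta$.

There is a diffeomorphism $\Phi$ of $\mathscr C$, equal to the identity outside a compact set, with $\Phi(x_k)=x_k^*$ and $\Phi(Q)\subset W_{k(Q)}$. To see this, recall that on a connected manifold of dimension at least two, a compactly supported diffeomorphism can carry any finite list of distinct points to any other list of distinct points of the same length. Carry each $x_k$ to $x_k^*$ and the center of each $Q$ into $W_{k(Q)}$. Precede this by a diffeomorphism which fixes the $x_k$ and shrinks each cube sufficiently toward its center.

Put $\Lambda_2=\Lambda^*\circ\Phi$. The only traps of $R_\theta\Lambda_2$ are the $x_k$. By (1) and (2), for all $\theta$,
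$$R_\theta\Lambda_2<R_\theta\Lambda_1\ \text{ on every }Q\in\mathscr Q,\qquad R_\theta\Lambda_1(x_k)<R_\theta\Lambda_2(x_k).\tag{3}$$

**3.7. Lemma.** *Some family with $d=2$ satisfies Condition 3.1.*

*Proof.* Put $r_0=2\tau$, $r_1=1$ and $r_2=2$. Let $\ell^1$ equal $\ell^0$ for $r\le r_0$, equal $\Lambda_j$ at $r=r_j$, be linear in $r$ between these radii, and equal $\Lambda_2+r-2$ for $r\ge2$. It is also linear in $r$ on $[\tau,2\tau]$. Let $a_j(\theta,x)$ and $b_j(\theta,x)$ be the left and right $r$-derivatives of $R_\theta\ell^1$ at $r_j$. We claim that
$$a_j\le0\le b_j\quad\text{never holds at a trap }x\text{ of }R_\theta\Lambda_j.\tag{1}$$

For $j=0$, we have $\sigma\psi(1)\ge7\sigma/8>u+w$. So $\Lambda_1$ lies below the value of $\ell^0$ at $r=1$, and $b_0<a_0$ everywhere.

For $j=1$ and $x\in V$,
$$\Lambda_1-\Lambda_0\ge-\kappa/2+\kappa-\kappa/4-2\tau\sigma_0>0,$$
so $a_1>0$. A trap outside $V$ lies in a cube of $\mathscr Q$, where $b_1<0$ by (3.6.3).

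For $j=2$, (3.6.3) gives $a_2>0$ at every trap. This proves (1).

On $r\ge3\tau/2$, convolve $\ell^1$ in $r$ with a smooth symmetric probability density $k_\varepsilon$ supported in $[-\varepsilon,\varepsilon]$, where $\varepsilon<\tau/4$. This changes $\ell^1$ only within $\varepsilon$ of the $r_j$. Then add $\varepsilon\omega(r)$, where $\omega\ge0$ is smooth, vanishes near zero and equals $\log(1+r)$ for $r\ge\tau$. Call the resulting smooth family $\ell$ and its risk $F_\varepsilon$.

For large $|\delta|$ we have $\nabla_\delta F_\varepsilon=2A(\delta-\theta_0)$, and for $r\ge3$ we have $\partial_rF_\varepsilon\ge1$. So the stationary points lie in a fixed compact set. Also $z'\nabla F_\varepsilon\ge A|\delta|^2+|t|-C$, which gives 3.1(iii).

By Lemmas 3.5 and 2.1, $F_\varepsilon$ is benign on $r\le\tau$ for small $\varepsilon$. For $r\ge\tau$,
$$\partial_r^2F_\varepsilon=\sum_j(b_j-a_j)k_\varepsilon(r-r_j)-\varepsilon(1+r)^{-2}.$$
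A trap in this region must therefore have $|r-r_j|\le\varepsilon$ and $b_j>a_j$ for some $j$. The equation $\partial_rF_\varepsilon=0$ says that a convex combination of $a_j$ and $b_j$ is $O(\varepsilon)$. The first two $x$-derivatives of $F_\varepsilon$ there are within $O(\varepsilon)$ of those of $R_\theta\Lambda_j$. If such traps existed for arbitrarily small $\varepsilon$, a limit point $(\theta,x)$ would contradict (1). This proves 3.1(i).

It remains to examine the excess. By (2.2.1) and (3.4.1),
$$s(\ell^0(\delta,t))\ge s(\ell_\delta)+\sigma(\delta)\big[\psi(r)-r^2/4\big]\ge s(\ell_\delta)+cr^2\qquad(r\le2\tau).\tag{2}$$
The excess of $\Lambda_1$ is at least $\kappa/4$ on $V$ and at least $S-\kappa/4$ elsewhere. That of $\Lambda_2$ is at least $2\kappa$. By concavity, $s(z)>0$ whenever $t\ne0$.

On $t=0$ the excess vanishes only where $\delta\in U_0$ and $\beta(\delta)=0$. On $U_0$ we have $\ell_\delta=-\log f_\delta+A\beta^2$. Taylor's formula in $t$, together with (2), now gives 3.1(ii). ∎

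## 4. From losses to densities

Normalizing $e^{-\ell(z)}$ would discard the penalty $s(z)$. We shall restore it by tilting in directions which are almost ancillary.

**4.1. Lemma.** *Let Condition 3.1 hold. Then there is an extension on $R^N$ which satisfies 1.4(i) and 1.4(iii) and has $p_{(\delta,0)}=f_\delta$ for $\delta$ near $\Theta$. On a fixed neighborhood of $\Theta\times\{0\}$, $K_\theta$ can be made arbitrarily close to $R_\theta\ell$, with two derivatives, uniformly in $\theta$.*

*Proof.* Take $L$ so that the zeros of $s$ lie in $|z|<L$ and the inequality in 3.1(iii) holds for $|z|\ge L$. Replace $\ell$ by
$$\zeta_1(|z|)\,\ell+\tfrac12a^2\zeta_2(|z|).$$
Here $\zeta_1$ decreases smoothly from $1$ to $0$ on $[L+1,L+2]$. The function $\zeta_2$ is smooth, nondecreasing, zero on $[0,L]$ and equal to $r^2$ for $r\ge L+1$. For large $a$ the radial derivative of the risk remains positive on $|z|\ge L$, so Condition 3.1 still holds. Now $\ell(z)=a^2|z|^2/2$ for $|z|\ge L+2$. Let $q_z$ be the density of $\ell(z)$ and $J_q(z)$ its Fisher information.

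By 3.1(ii), near each of its zeros $2s$ is a finite sum of squares of smooth functions, since $t'Bt=|B^{1/2}t|^2$. On $\{s>0\}$ it is a single square. A finite partition of unity by squares gives a smooth vector function $b_0$ with $|b_0|^2=2s$.

Let $e(z)=(1,z)/(1+|z|^2)^{1/2}$, which is an immersion into a unit sphere. Let $\alpha(z)\in[0,\pi/2]$ be smooth, zero for $|z|\le L+2$ and equal to $\pi/2$ for $|z|\ge L+3$. Put
$$b(z)=\big(\cos\alpha(z)\;b_0(z)\otimes e(z),\ \ \sin\alpha(z)\;az\big).$$
Then $|b|^2=2s$. With $Db$ the Jacobian matrix, we claim that
$$J_q+(Db)'Db\quad\text{is everywhere positive definite.}\tag{1}$$
Where $s>0$, $Db$ is injective: use the first block if $\cos\alpha\ne0$, and the second otherwise. Where $s=0$, $(Db)'Db$ is the Hessian of $s$. By 3.1(ii) its kernel contains only $\delta$-directions, and on those $J_q$ equals $I(\delta)$. This proves (1).

Take increasing finite $\sigma$-algebras $\mathbf X_j$ such that all $q_z$ are measurable with respect to the $\sigma$-algebra $\mathbf X_\infty$ which they generate. This is possible by continuity in $z$. Since $\nu$ is nonatomic, there is a vector $\xi_j$ on $X$, of the same dimension as $b$, which under $\nu$ is standard normal and independent of $\mathbf X_j$. Put
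$$p_z=Z_j(z)^{-1}\,q_z\exp\big(b(z)'\xi_j-|b(z)|^2/2\big),$$
where $Z_j$ is the normalizing constant. Then
$$K_\theta(z)=R_\theta\ell(z)-b(z)'E_\theta\xi_j+\log Z_j(z).\tag{2}$$

For square integrable $u$ and $H(\xi_j)$,
$$\Big|\int uH(\xi_j)\,d\nu-\int u\,d\nu\int H(\xi_j)\,d\nu\Big|\le\|u-E_\nu(u\mid\mathbf X_j)\|_2\,\|H(\xi_j)\|_2 .$$
The first factor on the right tends to zero uniformly on compact subsets of $L_2(\mathbf X_\infty,\nu)$. Apply this with $u$ equal to $f_\theta$, and with $u$ equal to $q_z$ times products of derivatives of $\log q_z$. We find that $E_\theta\xi_j\to0$ uniformly in $\theta$. Uniformly on compact sets, $Z_j\to1$ with two derivatives, and the information of $p_z$ tends to the matrix in (1).

For $|z|\ge L+3$ we have $q_z=1$ and $Z_j=1$. So 1.4(iii) holds, with $\xi$ the last $N$ components of $\xi_j$, and for large $j$ there are no stationary points in this region. Where $s=0$ we have $p_z=q_z$. Thus $p_{(\delta,0)}=f_\delta$ near $\Theta$, and $z_\theta$ minimizes $K_\theta$. Relation (2) and Lemma 2.1 complete the proof. ∎

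**4.2. Lemma.** *An extension satisfying 1.4(i) and 1.4(iii) can be changed so as to satisfy 1.4(iv) as well. The densities and scores at the points $z_\theta$ are unchanged, and the change in $K_\theta$, with two derivatives, is uniformly as small as we please.*

*Proof.* The argument is an elementary form of the principle that nonisolated critical points have infinite codimension (see Tougeron, 1972).

Let $D$ be a closed ball containing all stationary points of all the $K_\theta$ in its interior. On the compact set $\mathscr S(K)$ the densities $p_z$ and $f_\theta$ define different distributions, since otherwise $z$ would be a trap. Hence some bounded vector statistic $T$ has $\int Tp_z\,d\nu\ne E_\theta T$ throughout $\mathscr S(K)$.

Let $H(\theta,z,u)$ be the Kullback–Leibler information of the density proportional to $p_ze^{u'T}$. For small $u$, $\nabla_uH\ne0$ on an open neighborhood $\mathscr U$ of $\mathscr S(K)$ in $O\times\operatorname{int}D$.

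Take a smooth compactly supported $\chi\ge0$ whose zero set in $D$ is exactly $\Theta\times\{0\}$. Its gradient also vanishes on that set. Substitute $u=\chi(z)P(z)$, where $P$ is a vector polynomial of degree at most $m+2$, and write
$$K_\theta^P(z)=H(\theta,z,\chi(z)P(z)).$$
By Lemma 2.1, for small $P$ all assertions other than 1.4(iv) hold, and all stationary pairs $(\theta,z)$ with $z\neq z_\theta$ lie in $\mathscr U$.

Suppose $K_\theta^P$ has uncountably many stationary points outside $\Theta\times\{0\}$. They contain a nonempty set $E$ without isolated points. Choose a smooth submanifold $W$ of least dimension which contains a nonempty relatively open part $E_0$ of $E$. We may take $W$ to be covered by one chart. Its dimension is positive.

By minimality and the implicit function theorem, a smooth function on $W$ vanishing on $E_0$ has zero differential on $E_0$. By induction all its derivatives vanish there. Apply this to the components of $\nabla K_\theta^P$. Take a regular curve in $W$ through a point $z\in E_0$, parametrize it by a coordinate, and replace it by its Taylor polynomial. We obtain
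$$\nabla K_\theta^P\Big(z+re_i+\sum_{j=1}^{m+1}r^jw_j\Big)=O(r^{m+2})\qquad(r\to0),\tag{1}$$
where $e_i$ is a coordinate vector and the $w_j$ are orthogonal to $e_i$.

For fixed $i$, (1) is a system of $N(m+2)$ equations. The unknowns $(\theta,z,w_1,\dots,w_{m+1})$, with $(\theta,z)\in\mathscr U$ and $\chi(z)>0$, range over an open set of dimension
$$m+N+(N-1)(m+1)=N(m+2)-1 .$$

The derivative of this system with respect to $P$ is surjective. Indeed, $\chi\nabla_uH\ne0$ at $z$, so a variation of $P$ can produce any variation of the Taylor polynomial of degree $m+2$ of $K_\theta^P$ at $z$. This in turn produces any variation of the first $m+2$ Taylor coefficients of the gradient along the curve, as is clear in coordinates which make the curve an axis.

The solutions therefore form a manifold whose dimension is one less than that of the space of polynomials. Its projection to that space has measure zero. Choose a small $P$ outside these $N$ null sets. ∎

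**4.3. Theorem.** *Under Assumption 1.1 there is an extension with two nuisance parameters which satisfies Condition 1.4.*

*There is also an extension with $2m+3$ nuisance parameters which satisfies Condition 1.4 and in which, for every $\theta\in\Theta$, $z_\theta$ is the only stationary point of $K_\theta$ in $\Theta\times\{0\}$.*

*Proof.* For the first assertion, Lemmas 3.7, 4.1 and 4.2 give everything except the orthogonality in 1.4(ii). Partition $J(\delta,0)$ into blocks. Let $B(\delta)$ be smooth, compactly supported and equal to $-J_{11}^{-1}J_{12}$ near $\Theta$. Compose the family with
$$(\delta,t)\mapsto\big(\delta+\zeta(t/\varepsilon)B(\delta)t,\ t\big),$$
where $\zeta$ is a smooth compactly supported function equal to $1$ near zero. For small $\varepsilon$ this is a compactly supported diffeomorphism which fixes the plane $t=0$. It preserves the other properties, and it changes the mixed information at $z_\theta$ to $J_{11}B+J_{12}=0$.

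For the second assertion, start from the family of Lemma 3.7. For $u\in R^{2m+1}$ put
$$\ell(z,u)=\ell(z)+|u|^2+\varepsilon\chi(z,u)\,u'\bar T_\delta,$$
where $\chi$ is smooth, compactly supported and equal to $1$ near $\{s=0\}\times\{0\}$. For $\varepsilon=0$ this family satisfies Condition 3.1, with $(t,u)$ in the role of $t$.

Since $\bar T_\delta$ is centered, the last term changes the excess by a function which vanishes with its gradient on $\{t=0,u=0\}$ and is $O(\varepsilon)$ with two derivatives. So 3.1(ii) persists for small $\varepsilon$. Part 3.1(i) persists by Lemma 2.1, and 3.1(iii) is unaffected.

At $(\delta,0,0)$ with $\delta\in\Theta$, the gradients of the risk in $\delta$ and $u$ are $\nabla_\delta G$ and $\varepsilon v$. By (3.3.2) they do not both vanish unless $\delta=\theta$. By Lemma 2.1 this property survives the small changes made in Lemmas 4.1 and 4.2. It also survives the final diffeomorphism. ∎

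## 5. Estimation without auxiliary estimates

**5.1. Theorem.** *Let Condition 1.4 hold and let $\theta\in\Theta$. With probability one, for all large $n$, the function $\sum_{i\le n}\log p_z(Y_i)$ has exactly one local maximum in $R^N$, and its Hessian has a positive eigenvalue at every other stationary point. The first $m$ coordinates $\hat\theta_n$ of the maximum point satisfy*
$$n^{1/2}(\hat\theta_n-\theta)\to_{\mathscr L}N(0,I(\theta)^{-1}).$$

*Proof.* Let $F_n(z)=n^{-1}\sum_{i\le n}\log(f_\theta/p_z)(Y_i)$. By 1.4(iii), $F_n$ tends to infinity with $|z|$ and eventually has no stationary point outside a fixed ball. On that ball $F_n\to K_\theta$ uniformly with two derivatives, by the uniform strong law.

The traps of $F_n$ therefore approach $z_\theta$, and $F_n$ is eventually strictly convex on a fixed neighborhood of that point. So there is exactly one trap, the global minimum. Taylor expansion of the likelihood equation gives it the asymptotic covariance $J(z_\theta)^{-1}$. By 1.4(ii), the upper left block of this matrix is $I(\theta)^{-1}$. ∎

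**5.2. Theorem.** *Let Assumption 1.1 hold and let $\theta\in\Theta$. Let $p_z$ be either of the extensions in Theorem 4.3. In the case of two nuisance parameters, suppose that $\delta\mapsto K(\theta,f_\delta)$ has at most countably many stationary points in $\Theta$. For any $z_1\in R^N$ put*
$$z_{n+1}=z_n+n^{-1}J(z_n)^{-1}\nabla\log p_{z_n}(Y_n).\tag{1}$$
*Then the first $m$ coordinates $\theta_n$ of $z_n$ satisfy $n^\beta(\theta_n-\theta)\to0$ almost surely for every $\beta<\frac12$, and*
$$n^{1/2}(\theta_n-\theta)\to_{\mathscr L}N(0,I(\theta)^{-1}).$$

*Proof.* In both cases $K=K_\theta$ has countably many stationary points, by 1.4(ii), 1.4(iv) and Theorem 4.3. By 1.4(iii), the matrices $J$, $J^{-1}$ and $\nabla^2K$ are bounded, and $E_\theta|\nabla\log p_z|^2\le C(1+K(z))$. With $\mathscr F_n=\sigma(Y_1,\dots,Y_{n-1})$,
$$E[K(z_{n+1})\mid\mathscr F_n]\le(1+Cn^{-2})K(z_n)-cn^{-1}|\nabla K(z_n)|^2+Cn^{-2}.$$
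The almost supermartingale theorem of Robbins and Siegmund (1971) shows that, almost surely, $K(z_n)$ converges and $\sum n^{-1}|\nabla K(z_n)|^2<\infty$. In particular, $z_n$ is bounded.

Write (1) as
$$z_{n+1}=z_n+n^{-1}(h(z_n)+\varepsilon_n),\qquad h=-J^{-1}\nabla K.\tag{2}$$
The martingale $\sum n^{-1}\varepsilon_n$ converges, because its conditional variances are summable. Suppose $|\nabla K(z_n)|\ge2\eta>0$ infinitely often. Then for some $\rho>0$ and all large such $n$, we have $|\nabla K(z_k)|\ge\eta$ for $n\le k\le(1+\rho)n$. This contradicts the convergence of $\sum n^{-1}|\nabla K(z_n)|^2$.

Thus all limit points of $z_n$ are stationary. They form a connected set, since $z_{n+1}-z_n\to0$. Being countable, this set is a single point.

We now use the following case of Theorem 2.2.4 of Raimond and Tarrès (2023). Let $h$ in (2) be smooth, let $h(z^*)=0$, and let $Dh(z^*)$ have an eigenvalue with positive real part. Suppose that on $\{z_n\to z^*\}$ the martingale differences $\varepsilon_n$ have bounded conditional fourth moments and conditional covariances with a positive definite limit. Then $P\{z_n\to z^*\}=0$. (Their remaining hypothesis, $\sum_{k>n}k^{-2}|\varepsilon_k|^2=o(n^{-1/2})$, follows from $\sum k^{-2}|\varepsilon_k|^4<\infty$ and the Schwarz inequality.)

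At a strict saddle point $z^*$, the matrix $Dh=-J^{-1}\nabla^2K$ has a positive eigenvalue. The score at $z^*$ has mean zero under $f_\theta$. Its covariance under $f_\theta$ is nonsingular, because $J(z^*)$ is nonsingular and both densities are positive. The moment conditions follow from smoothness. Hence each of the countably many strict saddle points is the limit with probability zero, and $z_n\to z_\theta$ almost surely.

Finally we apply Lemma 2.3 of Fabian (1978). It concerns a recursion $z_{n+1}=z_n-n^{-1}\Phi_nq(z_n,Y_n)$ converging almost surely to a zero of $E_\theta q(z,\cdot)$. At that zero $q$ must be $L_2$-continuous, with covariance $\Sigma$, and its mean must have a nonsingular differential $H$, here symmetric. The matrices $\Phi_n$ must be $\mathscr F_n$-measurable and tend to $H^{-1}$. The conclusions are the almost sure rate $o(n^{-\beta})$ for $\beta<\frac12$ and asymptotic normality with covariance $H^{-1}\Sigma H^{-1}$. Here $q=-\nabla\log p_z$ and $H=\Sigma=J(z_\theta)$, and 1.4(ii) completes the proof. ∎

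## 6. Limits and comparisons

**6.1. Theorem.** *Consider extensions in which $K_\theta(z)\to\infty$ as $|z|\to\infty$, for every $\theta\in\Theta$.*

(i) *There is a model with $m=1$, satisfying Assumption 1.1, such that in every such extension with one nuisance parameter some $K_\theta$ has a local minimum other than $z_\theta$.*

(ii) *For every $m$ and $d$ there is a model satisfying Assumption 1.1 such that in every such extension with $d$ nuisance parameters some $K_\theta$ has a stationary point other than $z_\theta$.*

*Proof.* Put $k=4$ for (i) and $k=m+d+1$ for (ii). Divide $[0,1]$ into $k+1$ equal intervals. Let $\Delta$ be the set of Lebesgue densities which are constant on these intervals and at least $\frac12$. It is a $k$-simplex, and points of disjoint faces are at $L_1$-distance $1$.

Choose $\varepsilon>0$ with $(8(k+1)\varepsilon)^{1/2}+\varepsilon<\frac12$. Triangulate $\Delta$ so that any two densities in one small simplex have a ratio in $[1-\varepsilon,1+\varepsilon]$. Let $f_\delta$ be a smooth injective curve of positive densities, constant on the same intervals, which has nonvanishing derivative and passes through all vertices of the triangulation for $\delta\in[0,1]$. This model satisfies Assumption 1.1. If $m>1$, append $m-1$ independent normal coordinates with unknown means, and set those means to zero in what follows.

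Given an extension, put $U(f,r)=\{z:K_\theta(z)<r\}$ for each vertex $f=f_\theta$. For any density $p$ we have $\int f|\log(f/p)|\le K(\theta,p)+2$. Consequently, for vertices $f,\tilde f$ of one small simplex and $r\le1$,
$$U(f,r)\subset U(\tilde f,r+4\varepsilon).\tag{1}$$

Suppose the assertion fails. In case (i), each component of $U(f,r)$ contains a local minimum, so $U(f,r)$ is path connected. In case (ii), the gradient flow carries any compact subset of $U(f,r)$, within that set, into a small ball about $z_\theta$. So every continuous map of a sphere into $U(f,r)$ extends to the ball.

We construct a continuous map $\Psi$ into $R^N$, defined on the edges of the triangulation in case (i) and on all of $\Delta$ in case (ii). Each small $j$-simplex will be mapped into $U(f,4(j+1)\varepsilon)$ for one of its vertices $f$. Start with $\Psi(f_\theta)=z_\theta$ at the vertices. By induction and (1), the boundary of a $j$-simplex is mapped into the required set, and the map can be extended within that set.

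By Pinsker's inequality, $\|p_{\Psi(x)}-x\|_1<\frac12$ for every $x$ in the domain of $\Psi$. Hence disjoint faces of $\Delta$ in that domain have disjoint images.

In case (i) this contradicts the van Kampen–Flores theorem: under any continuous map of the complete graph on five vertices into $R^2$, the images of two disjoint edges meet. In case (ii) it contradicts the topological Radon theorem: under any continuous map of an $(N+1)$-simplex into $R^N$, the images of two disjoint faces meet. For both theorems see Matoušek (2003, Section 5.1). ∎

**6.2. Remark.** Part (ii) shows that the classical global conditions cannot be obtained with a bounded number of nuisance parameters. Condition (1) of Theorem 4.8 in Fabian (1978) bounds $|\nabla K_\theta|$ away from zero on each sublevel set outside each ball about $z_\theta$. Following the gradient flow, we see that it forces bounded sublevel sets and a unique stationary point.

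The condition of Nevel'son and Has'minskij is $(z-z_\theta)'J(z)^{-1}\nabla K_\theta(z)>0$ for $z\ne z_\theta$. Under it the flow of $-J^{-1}\nabla K_\theta$ decreases both $K_\theta$ and $|z-z_\theta|$, and this flow can replace the gradient flow in the proof above. A bounded number of parameters becomes sufficient once strict saddle points are allowed.

**6.3. Remark.** Theorem 4.3 is an existence result. Its construction uses finite nets which may be very large, and it gives no useful bound on the sample size at which Theorems 5.1 and 5.2 take effect. Compactness of $\Theta$ is used throughout. We have not determined whether one nuisance parameter suffices when $m\ge2$, or whether the countability proviso in Theorem 5.2 can be dropped when there are only two.
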